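# Gaussian fluctuations and moderate deviations of the spherical random perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fluctuations of the pressure of the spherical perceptron with Gaussian patterns, for every bounded Borel activation and every density at which the limiting pressure is finite. This includes all bounded potentials at all positive temperatures, and hard constraints such as a negative margin. Replica symmetry is not assumed. Centered at a truncated mean, the pressure satisfies a central limit theorem, jointly over finitely many densities and activations. Its covariance is explicit in terms of Parisi minimizers. When the variance is positive, as it is for every nonconstant monotone activation, both tails have the Gaussian exponential rate on all scales between $N^{-1/2}$ and $1$. We also prove disorder chaos with exponential error bounds.

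## 1 Introduction and statement

To leading order, the pressure of the spherical perceptron with a bounded continuous potential is given by a variational formula [19]. We ask how the pressure fluctuates, and whether the answer survives when the potential is discontinuous or forbids some responses altogether.

An *activation* is a Borel function $U:\mathbb R\to[0,1]$ that is not zero almost everywhere. Let $g^1,g^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $\sigma_N$ be the uniform probability on $S_N=\{|x|^2=N\}$. For $\alpha>0$ put
$$
b_a(x)=\frac{g^a\cdot x}{\sqrt N},\qquad Z_N(\alpha,U)=\int\prod_{a\le\alpha N}U(b_a(x))\,d\sigma_N(x),\qquad p_N=\frac1N\log Z_N .
$$
Up to a deterministic shift, a bounded potential $\phi$ at inverse temperature $\beta$ corresponds to $U=e^{\beta(\phi-\sup\phi)}$. Gardner's volume at margin $\kappa\in\mathbb R$ corresponds to $U=1_{[\kappa,\infty)}$.

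Write $\mathsf H_sU(y)=\mathbb EU(y+\sqrt sG)$ with $G\sim N(0,1)$. Let $\mathcal U_B$ be the set of distribution functions of probability measures on $[0,B]$, and let $\mathcal U^\circ=\bigcup_{B<1}\mathcal U_B$. For $m\in\mathcal U_B$, let $\Phi_m$ be the solution, constructed in Section 3, of
$$
\partial_t\Phi+\tfrac12\partial_{xx}\Phi+\tfrac12m(t)(\partial_x\Phi)^2=0,\qquad \Phi(t,\cdot)=\log\mathsf H_{1-t}U\quad(B\le t<1).
$$
Set $V_U(m)=\Phi_m(0,0)$, $D_m(t)=\int_t^1m$, and
$$
S(m)=\frac12\int_0^1\Big(\frac1{D_m(t)}-\frac1{1-t}\Big)dt,\qquad P(\alpha,U)=\inf_{m\in\mathcal U^\circ}\{\alpha V_U(m)+S(m)\}.
$$
Call $(\alpha,U)$ *admissible* if $P(\alpha,U)>-\infty$. By Proposition 8, this holds exactly when $p_N$ has a finite limit in probability. By Proposition 5, the infimum is then attained.

Consider admissible models $(\alpha_j,U_j)$, $1\le j\le d$, with limiting pressures $P_j$. Choose any minimizers $m_j$, and define
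$$
q_j=\min\operatorname{supp}dm_j,\qquad D_j=\int_0^1m_j,\qquad \psi_j=\Phi_{m_j}(q_j,\cdot).
$$
Let $\mathcal C_{ij}(u)=\operatorname{Cov}(\psi_i(Y),\psi_j(Y'))$, where $(Y,Y')$ is centered Gaussian with variances $q_i,q_j$ and covariance $u$. Put
$$
\Gamma^r_{ij}(u)=(\alpha_i\wedge\alpha_j)\,\mathcal C_{ij}(ru)-\frac{u^2}{2D_iD_j},\qquad K_{ij}=\max_{|u|\le\sqrt{q_iq_j}}\Gamma^1_{ij}(u).
$$
A partition function may vanish. We therefore fix any $L>\max_j(-P_j)$ and set $F_j=\log(Z_N(\alpha_j,U_j)+e^{-LN})$. All $d$ models use the same sequence of patterns.

**Theorem 1.** *For admissible models and every sequence $\lambda_N\to0$ in $\mathbb R^d$,*
$$
\log\mathbb E\,e^{\lambda_N\cdot(F-\mathbb EF)}=\frac N2\,\lambda_N^{\mathsf T}K\lambda_N+o(N|\lambda_N|^2).\tag{1}
$$
*Moreover:*

*(a) The vector $N^{-1/2}(\log Z_N(\alpha_j,U_j)-\mathbb EF_j)_{j\le d}$ converges in law to $N(0,K)$, and $N^{-1}\operatorname{Cov}(F)\to K$.*

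*(b) For a single model the limiting variance is*
$$
\sigma^2=\alpha\operatorname{Var}\Phi_m(q,\sqrt q\,G)-\frac{q^2}{2D^2}.
$$
*It is positive if and only if $\partial_x\Phi_m(0,0)\ne0$. In particular it is positive for nonconstant monotone $U$, and zero for even $U$.*

*(c) If $\sigma^2>0$, $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$, then for either sign*
$$
\frac1{N\varepsilon_N^2}\log\mathbb P\big(\pm(p_N-\mathbb EF/N)\ge\varepsilon_N\big)\longrightarrow-\frac1{2\sigma^2}.
$$

A bounded potential is admissible at every density, and for large $L$ it satisfies $0\le F-\log Z_N\le e^{-N}$. So for all $\alpha,\beta>0$ and all bounded Borel $\phi$, and in particular in the whole setting of [19],
$$
\sqrt N\,(p_N-\mathbb Ep_N)\Longrightarrow N(0,\sigma^2),\qquad N\operatorname{Var}p_N\to\sigma^2 .
$$
Gardner's volume is admissible at any real margin $\kappa$ for which some larger margin is attainable with probability not tending to zero (Section 4.2).

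The centering in Theorem 1 is the finite-$N$ mean. We do not prove that it can be replaced by $NP$. When $\sigma^2=0$, the theorem says that the fluctuations of $\log Z_N$ are $o(\sqrt N)$ but does not give their order.

The second result drives the proof. Let $g'^a=rg^a+\sqrt{1-r^2}\,\tilde g^a$, where $(\tilde g^a)$ is an independent copy of the patterns.

**Theorem 2.** *Fix two admissible models, possibly equal, and $r\in[0,1)$. The function $\Gamma^r_{12}$ has a unique maximizer $u_r$ on $[-\sqrt{q_1q_2},\sqrt{q_1q_2}]$. Sample $x$ from the first Gibbs measure with patterns $(g^a)$ and, independently given the patterns, $x'$ from the second with patterns $(g'^a)$. For every $\varepsilon>0$ there is $c>0$ such that, for large $N$,*
$$
\mathbb P\big(|x\cdot x'/N-u_r|>\varepsilon\big)\le e^{-cN}.
$$

Here and below, a Gibbs measure whose partition function vanishes is taken to be $\sigma_N$.

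**The problem and earlier results.** The model goes back to Gardner [12], whose formula for nonnegative margins was proved by Shcherbina and Tirozzi [23]. Replica symmetry breaking is predicted for general potentials [13] and for negative margins [11]. The first-order formula for bounded continuous potentials is the main theorem of [19]; Chen and Mourrat [5] discuss other recent derivations. We use that theorem as an input. Its extension to Borel activations is only a preliminary step here.

The earlier fluctuation results known to us concern replica-symmetric regimes. Shcherbina and Tirozzi [24] proved central limit theorems for the order parameters of Gardner's problem. Tindel [27] treated the Ising perceptron at high temperature, and Abbe, Li and Sly [1] treated the symmetric Ising perceptron. Du, Gong, Huang and Li [10] handled even activations, spherical and Ising, in a second-moment regime and on its critical boundary. There $\sigma^2=0$, and their result is finer than ours. Theorem 1 places no condition on the phase or on symmetry.

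**Methods from spin glasses.** The relation between chaos and fluctuations is due to Chatterjee [4]. Chen, Dey and Panchenko [7] deduced a central limit theorem from disorder chaos for mixed even $p$-spin models in a field. Chen and Sen [8] did so for spherical ground states. We follow that plan. Chaos in those models is proved with Talagrand's two-replica bound [25, 6, 22], from which we also take the trial with halved exponents in Section 6. Our two-replica bound adapts the contact-point argument of [19, Section 5], which comes from Mourrat [15, 16]. It also uses Panchenko's synchronization of overlap matrices [21].

**The obstacles and the main ideas.** The Hamiltonian is not Gaussian, so the usual two-replica interpolation is unavailable. The contact-point argument replaces it. We then exhibit a strictly better trial at every overlap other than $u_r$.

Hard constraints cause two further difficulties. First, one pattern can remove almost all of the Gibbs mass. We reveal the pattern along a Brownian motion and obtain a negative moment of the surviving mass from a supermartingale. Second, the Gaussian covariance formula involves $U'/U$, which need not exist. A duality argument shows that, after smoothing, $U'$ can be replaced by $\omega U$ with $\omega$ bounded. The Gibbs measure itself supplies the smoothing, and bounded observables are controlled by the two-replica bound. All exceptional probabilities are exponentially small, so the argument survives a small exponential tilt of the disorder. This gives (1).

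**Proof structure.** Section 2 states the results we quote, and Section 3 studies minimizers. Section 4 contains the estimates for one added pattern. Section 5 proves the two-replica bound, and Section 6 deduces Theorem 2. Section 7 proves Theorem 1.

## 2 Gaussian and cascade preliminaries

We write $\xi=x/\sqrt N$ and $R=\xi\cdot\xi'$, and use $\langle\cdot\rangle$ for Gibbs averages. Constants $c,C>0$ do not depend on $N$, and estimates are meant for large $N$. *Exponentially small* means at most $e^{-cN}$.

### 2.1 Gaussian smoothing

**Lemma 3.** *Let $\Psi_s=\log\mathsf H_sU$ and $\delta>0$. Uniformly for $s\in[\delta,1]$,*
$$
-C(1+y^2)\le\Psi_s(y)\le0,\qquad s\Psi_s'(y)^2\le-2\Psi_s(y),\qquad -1/s\le\Psi_s''(y)\le C(1+y^2).
$$

*Proof.* For the first bound, restrict the convolution to a bounded interval on which $U$ has positive integral. Let $\tilde{\mathbb E}$ refer to the law of $G$ reweighted by $U(y+\sqrt sG)$. Its relative density is at most $e^{-\Psi_s}$, so Jensen's inequality gives
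$$
\theta\,\tilde{\mathbb E}G\le\theta^2/2-\Psi_s\quad(\theta\in\mathbb R),\qquad \tilde{\mathbb E}G^2/4\le\log\sqrt2-\Psi_s .
$$
Now use $\sqrt s\,\Psi_s'=\tilde{\mathbb E}G$ and $s\Psi_s''=\widetilde{\operatorname{Var}}\,G-1$. ∎

Let $g,g'$ be standard Gaussian vectors with correlation $r\in[0,1)$. For square-integrable $A,A'$ put $\mathcal E_r(A,A')=\frac d{dr}\mathbb EA(g)A'(g')$. This form multiplies Hermite degree $k$ by $kr^{k-1}$. Hence it ignores constants, and
$$
|\mathcal E_r(A,A')|\le(1-r)^{-1}\|A\|_2\|A'\|_2,\qquad \mathcal E_r(A,A')=\mathbb E\,\nabla A(g)\cdot\nabla A'(g'),\tag{2}
$$
the second formula holding when both gradients are square integrable.

### 2.2 Quoted results

**(F1) The pressure** [19, Theorem 1 and Section 3]. If $\log U\in C_c^\infty$, then $p_N$ converges in probability to the infimum of $\alpha V_U(m)+S(m)$ over step functions $m\in\mathcal U^\circ$.

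**(F2) Marked cascades** [19, Section 2.1 and Lemma 2]. Let $0=\zeta_0<\dots<\zeta_k=1$ and $w_i=\zeta_{i+1}-\zeta_i$. Let $(v_\gamma)$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_{k-1}$, with independent marks at its vertices. For a function $X_{k-1}$ of the marks along a path, suppose that the recursion $X_{i-1}=\zeta_i^{-1}\log\mathbb E_ie^{\zeta_iX_i}$ is finite, where $\mathbb E_i$ integrates the mark at depth $i$.

Given the root mark, $\log\sum_\gamma v_\gamma e^{X_{k-1}(\gamma)}$ has mean $X_0$ and variance bounded in terms of $\zeta$. Under the reweighted measure, the common level $\gamma^1\wedge\gamma^2$ of two samples equals $i$ with probability $w_i$. Given that level, the marks follow the kernels tilted by $e^{\zeta_j(X_j-X_{j-1})}$, independently on the two branches.

**(F3) Overlap arrays** [20], [19, Section 2.1]. The Ghirlanda–Guerra (GG) identities for an array $(A_{\ell\ell'})$ say that, given the entries with indices at most $n$, the law of $A_{1,n+1}$ is $\frac1n\operatorname{Law}(A_{12})+\frac1n\sum_{\ell=2}^n\delta_{A_{1\ell}}$. Suppose a weakly exchangeable Gram array with constant diagonal satisfies them. Then its off-diagonal entries are nonnegative and ultrametric: $A_{23}\ge A_{12}\wedge A_{13}$. After a nondecreasing rounding to finitely many values, they are distributed as a nondecreasing function of the common levels in a finite cascade.

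**(F4) Fresh fields** [19, Lemma 3]. Let $b$ be a finite-dimensional centered Gaussian field, drawn afresh given a random Gibbs measure, with uniformly bounded covariance. Let $W$ be continuous, bounded, and bounded away from zero. Then $\mathbb E\log\langle W(b)\rangle$ is a continuous function of the law of the covariance array of $b$ on replicas.

## 3 The single-pattern value and its minimizers

The covariance in Theorem 1 is read off at the bottom of the support of a minimizer. We construct minimizers and derive the two conditions that hold there. The diffusion calculus is standard for the Parisi equation [2], but our terminal condition can grow quadratically.

### 3.1 The backward equation

Let $m\in\mathcal U_B$ be a step function. The equation is solved backward from $\Psi_{1-B}$. An interval of length $s$ on which $m=\zeta$ acts by
$$
\mathcal T_{s,\zeta}f(x)=\zeta^{-1}\log\mathbb Ee^{\zeta f(x+\sqrt sG)},\qquad \mathcal T_{s,0}=\mathsf H_s .
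$$
We give $\mathcal U_B$ the $L^1$ metric, in which it is compact.

**Lemma 4.** *The definition of $\Phi_m$ extends to $\mathcal U_B$ so that $\Phi_m$ and $\partial_x\Phi_m$ are continuous in $(m,t,x)\in\mathcal U_B\times[0,B]\times\mathbb R$. Uniformly in $m$ and $t$, the function $\partial_x\Phi_m$ is locally Lipschitz in $x$, and*
$$
-C(1+x^2)\le\Phi_m\le0,\qquad|\partial_x\Phi_m|\le C(1+|x|).
$$
*Let $dX_t=m(t)\partial_x\Phi_m(t,X_t)\,dt+d\mathsf B_t$, with $\mathsf B$ a Brownian motion. Then $\partial_x\Phi_m(t,X_t)$ and $\Phi_m(t,X_t)-\frac12\int^tm\,\partial_x\Phi_m(s,X_s)^2ds$ are martingales. For $m,n\in\mathcal U_B$,*
$$
(\Phi_n-\Phi_m)(t,x)=\frac12\int_t^B(n-m)(s)\,\mathbb E\,\partial_x\Phi_n(s,Y_s)^2\,ds,\tag{3}
$$
*where $Y_t=x$ and $dY_s=\frac m2(\partial_x\Phi_m+\partial_x\Phi_n)(s,Y_s)\,ds+d\mathsf B_s$. In particular*
$$
|\Phi_n-\Phi_m|(t,x)\le C(1+x^2)\|n-m\|_1.\tag{4}
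$$

*Proof.* Take step functions first. Jensen's inequality gives $\mathsf H_{B-t}\Psi_{1-B}\le\Phi_m(t,\cdot)\le0$. Under the Gaussian kernel tilted by $e^{\zeta f}$,
$$
(\mathcal Tf)'=\tilde{\mathbb E}f',\qquad(\mathcal Tf)''=\tilde{\mathbb E}f''+\zeta\,\widetilde{\operatorname{Var}}f'.\tag{5}
$$
Thus $\partial_{xx}\Phi_m\ge-1/(1-B)$. Taylor's inequality with increments $\pm(1+|x|)$ now gives the gradient bound. The drifts of $X$ and $Y$ therefore grow linearly, and both paths are bounded by $C(1+|x|+\sup|\mathsf B|)$.

The tilted kernels are the transition kernels of $X$. So (5) and Itô's formula give the two martingales. Iterating (5) and using $\zeta\le1$ yields
$$
\partial_{xx}\Phi_m(t,x)\le\mathbb E\Psi''_{1-B}(X_B)+\operatorname{Var}\Psi'_{1-B}(X_B)\le C(1+x^2).
$$
Subtracting the equations for $n$ and $m$ gives a linear equation, whose Feynman–Kac formula is (3). This implies (4).

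By (4) and the bound on second derivatives, $\Phi_m$ and $\partial_x\Phi_m$ converge locally uniformly along every $L^1$-convergent sequence of step functions. The diffusions converge pathwise by Gronwall's lemma. All identities pass to the limit by dominated convergence. ∎

The entropy $S$ is Lipschitz on $\mathcal U_B$. Consequently step functions suffice in the definition of $P$.

### 3.2 The two ends of the support

**Proposition 5.** *An admissible model has a minimizer. For any minimizer, with data $q,D,\mathcal C$, the function $\Gamma(t)=\alpha\mathcal C(t)-t^2/(2D^2)$ on $[-q,q]$ is maximal at $q$. If $q>0$, then*
$$
\alpha\mathcal C'(q)=q/D^2,\qquad\alpha\mathcal C''(t)\le1/D^2\quad(0\le t<q).\tag{6}
$$
*Also $\Gamma(q)>0$ if and only if $\partial_x\Phi_m(0,0)\neq0$.*

*Proof.* *First variation.* Let $m$ minimize $\alpha V_U+S$ over $\mathcal U_B$. Write $\mu=dm$, start $X$ at $X_0=0$, and put
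$$
A(t)=\int_0^tD_m^{-2},\qquad\hat\Gamma(t)=\int_0^t\big[\alpha\,\mathbb E\,\partial_x\Phi_m(s,X_s)^2-A(s)\big]ds .
$$
By (3), the derivative of the functional in the direction $n-m$ is $\frac12\int_0^B(n-m)\hat\Gamma'$. The choice $n=1_{[t,1]}$ gives $\hat\Gamma(t)\le\int\hat\Gamma\,d\mu$. So $\hat\Gamma$ attains its maximum over $[0,B]$ at every point of $\operatorname{supp}\mu$.

*The top of the support.* Let $\bar q=\max\operatorname{supp}\mu$. Then $\int_0^{\bar q}m\hat\Gamma'=0$. Also $\hat\Gamma'(\bar q)\ge0$, which for $\bar q=0$ follows from $A(0)=0$. We have
$$
\int_0^{\bar q}mA=\int_0^{\bar q}D_m^{-1}-(1-\bar q)A(\bar q),\qquad 2S(m)=\int_0^{\bar q}D_m^{-1}+\log(1-\bar q).
$$
The second martingale in Lemma 4 therefore gives
$$
\alpha V_U(m)+S(m)=\alpha\,\mathbb E\Psi_{1-\bar q}(X_{\bar q})+\tfrac12(1-\bar q)A(\bar q)+\tfrac12\log(1-\bar q).
$$
Since $A(\bar q)\le\alpha\mathbb E\Psi_{1-\bar q}'(X_{\bar q})^2$, Lemma 3 shows that the first two terms have nonpositive sum. Hence $\bar q\le1-e^{2P}$, whatever $B$ is. The minimum over $\mathcal U_B$ is thus independent of $B\ge1-e^{2P}$, and it equals $P$.

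*The bottom of the support.* Take any global minimizer and $B>\bar q$. On $[0,q)$ we have $m=0$, so $\mathbb E\,\partial_x\Phi_m(t,X_t)^2=\mathcal C'(t)$ and $\hat\Gamma=\Gamma$ on $[0,q]$. If $q>0$, then $q$ is an interior maximum of $\hat\Gamma$, so $\Gamma'(q)=0$.

The Hermite expansion of $\psi$ gives $\mathcal C(t)=\sum_{k\ge1}a_k^2(t/q)^k$. Hence $\Gamma(-t)\le\Gamma(t)$ for $t\geq 0$, and $\Gamma''$ is nondecreasing on $[0,q)$. If $\Gamma''(t_0)>0$ for some $t_0\in[0,q)$, then $\Gamma'<0$ on $[t_0,q)$, contradicting maximality at $q$. This proves (6).

Finally, $\hat\Gamma'(0)=\alpha\,\partial_x\Phi_m(0,0)^2$. If this is positive, so is $\Gamma(q)=\max\hat\Gamma$. If it is zero, concavity on $[0,q]$ gives $\Gamma(q)=0$. ∎

This proves the formula for $K_{11}$ and the criterion in Theorem 1(b). For nonconstant monotone $U$, the derivative $\Psi'_{1-B}$ has a strict sign, so $\partial_x\Phi_m(0,0)=\mathbb E\Psi'_{1-B}(X_B)\neq0$. For even $U$, the function $\Phi_m$ is even.

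**Lemma 6.** *Take two admissible models with $\rho=\sqrt{q_1q_2}>0$, and let $r\in[0,1)$. Then $\Gamma^r_{12}$ is strictly concave on $[-\rho,\rho]$, with positive derivative at $-\rho$ and negative derivative at $\rho$. Its maximizer $u_r$ satisfies*
$$
\int_0^1u_r\,\Omega_r\,dr=K_{12},\qquad\text{where }\ \Omega_r=(\alpha_1\wedge\alpha_2)\,\mathcal C_{12}'(ru_r).\tag{7}
$$

*Proof.* Apply Cauchy–Schwarz to the Hermite coefficients, and use (6) and $\alpha_1\wedge\alpha_2\le\sqrt{\alpha_1\alpha_2}$. On $(-\rho,\rho)$ this gives
$$
(\alpha_1\wedge\alpha_2)|\mathcal C_{12}'|\le\frac\rho{D_1D_2},\qquad(\alpha_1\wedge\alpha_2)|\mathcal C_{12}''|\le\frac1{D_1D_2}.
$$
The first assertions follow, and $u_r$ is smooth in $r$. The function $r\mapsto\Gamma^r_{12}(u_r)$ has derivative $u_r\Omega_r$. It vanishes at $0$ and tends to $K_{12}$ as $r\to1$. ∎

If $\rho=0$, then $u_r=K_{12}=0$. We set $\Omega_r=0$, and (7) remains true.

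## 4 Adding one pattern

We show that an added pattern changes the truncated log partition function by an amount with exponential tails. We then express the gradient of this change through a bounded Gibbs observable. Earlier estimates for one added constraint appear in [26, 3, 17].

### 4.1 A negative moment

Call a probability $\nu$ on $S_N$ *$L$-regular* if $d\nu/d\sigma_N\le e^{LN}$. By the tail bound for the beta distribution, there is $\delta=\delta(L)\in(0,1)$ such that
$$
\sigma_N\big(|\Pi\xi|^2>1-\delta\big)\le e^{-(2L+1)N}\tag{8}
$$
for every orthogonal projection $\Pi$ of rank at most $N/2$. Put $\theta=\delta/4$.

**Lemma 7.** *Let $\nu$ be $L$-regular, let $g$ be standard Gaussian, and let $W=\int U(g\cdot\xi)\,d\nu$. Then*
$$
\mathbb E\,(W\vee e^{-LN})^{-\theta}\le1/\mathbb EU(G).
$$

*Proof.* Write $g=\mathsf B_1$ for a Brownian motion in $\mathbb R^N$. The function $\chi(t,\cdot)=\theta^{-1}\log\mathsf H_{1-t}(U^\theta)$ is nonpositive and satisfies $\partial_t\chi+\frac12\chi''+\frac\theta2\chi'^2=0$. Let $W_t=\int e^{\chi(t,\mathsf B_t\cdot\xi)}d\nu$, and let $\langle\cdot\rangle_t$ be the corresponding reweighted average. For $t<1$, Itô's formula gives
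$$
\frac{dW_t}{W_t}=\langle\chi'\xi\rangle_t\cdot d\mathsf B_t+\frac{1-\theta}2\langle\chi'^2\rangle_t\,dt .
$$
While $W_t\ge e^{-LN}$, the reweighted measure is $2L$-regular. By (8) in rank one, $\langle(e\cdot\xi)^2\rangle_t\le1-2\theta$ for every unit vector $e$. Cauchy–Schwarz then gives $|\langle\chi'\xi\rangle_t|^2\le(1-2\theta)\langle\chi'^2\rangle_t$.

Since $(1+\theta)(1-2\theta)\le1-\theta$, the drift of $W_t^{-\theta}$ is nonpositive. Stop this process when $W_t\le e^{-LN}$. The stopped process is a supermartingale and dominates $(W_t\vee e^{-LN})^{-\theta}$. Its initial value is $1/\mathbb EU(G)^\theta\le1/\mathbb EU(G)$. Martingale convergence for each $\xi$ gives $W_t\to W$ in $L^1$, and Fatou's lemma finishes the proof. ∎

Let $F=\log(Z+e^{-LN})$, where the patterns may carry different activations. Let $Z_-$ and $F_-$ be the same quantities with one pattern $g$ removed. With $W$ computed from the Gibbs measure of the remaining patterns,
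$$
F-F_-=\log\widehat W,\qquad\widehat W=\vartheta W+1-\vartheta,\qquad\vartheta=\frac{Z_-}{Z_-+e^{-LN}}.
$$
If $Z_-<e^{-LN}$, then $\widehat W\ge1/2$. Otherwise that Gibbs measure is $L$-regular, and $\widehat W\ge\frac12(W\vee e^{-LN})$. In both cases, uniformly in the other patterns,
$$
0<\widehat W\le1,\qquad\mathbb E_g\widehat W^{-\theta}\le2/\mathbb EU(G).\tag{9}
$$
We will use the following consequence of uniform integrability.

**(UI)** If $W_1,W_2\in(0,1]$ have uniformly bounded negative moments of a fixed order, then $\|\log W_1-\log W_2\|_2\to0$ uniformly as $\mathbb E|W_1-W_2|\to0$.

By (9), the martingale differences of $F$ have uniformly bounded conditional exponential moments. Therefore
$$
\log\mathbb Ee^{t(F-\mathbb EF)}\le CNt^2\qquad(|t|\le c).\tag{10}
$$

### 4.2 The pressure for Borel activations

**Proposition 8.** *For every $(\alpha,U)$, we have $p_N\to P(\alpha,U)$ in probability in $[-\infty,0]$. If the model is admissible, $\mathbb P(|p_N-P|>\varepsilon)$ is exponentially small for each $\varepsilon>0$.*

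*Proof.* By (10), it suffices to show that $\mathbb EF/N\to P\vee(-L)$ for every $L>0$. This holds by (F1) when $\log U\in C_c^\infty$.

Replace $U$ by $\tilde U$ one pattern at a time. By (9) and (UI), the change in $\mathbb EF/N$ tends to zero with $\mathbb E|U-\tilde U|(G)$, uniformly in $N$. For step $m$, (F2) writes $V_U(m)$ as the expected logarithm of a cascade average of $U$ evaluated at standard Gaussian variables. So if $U,\tilde U\ge\eta>0$, then
$$
|V_U(m)-V_{\tilde U}(m)|\le\eta^{-1}\mathbb E|U-\tilde U|(G).
$$
The limit thus extends to all Borel $U\ge\eta$. For general $U$, monotone convergence gives $V_{U\vee\eta}(m)\downarrow V_U(m)$ for every step $m$ as $\eta\downarrow0$. Hence $P(\alpha,U\vee\eta)\downarrow P(\alpha,U)$, and the limit extends again. ∎

We can now justify the remark on margins in Section 1. Suppose $b_a(x)\ge\kappa'>\kappa$ and $|g^a|^2\le2N$ for all $a$. By Šidák's inequality, the set of $z$ with all $|z_i|\le1$ and all $|b_a(z)|\le1$ has Gaussian measure, and hence volume, at least $e^{-CN}$. For a small fixed $\eta$, each point $x+\eta z$ projects radially to a solution with margin $\kappa$. These points lie in the ball of radius $2\sqrt N$, whose volume is $e^{O(N)}$. Thus $Z_N\ge e^{-C'N}$. If this has probability not tending to zero, Proposition 8 gives $P>-\infty$.

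### 4.3 Replacing a derivative by an observable

**Lemma 9.** *For every activation $U$ and all $\delta,\varepsilon\in(0,1)$ there is a bounded Borel function $\omega$ such that*
$$
\big|(\mathsf H_sU)'(y)-\mathsf H_s(\omega U)(y)\big|\le\varepsilon(1+y^2)\,\mathsf H_sU(y)\qquad(\delta\le s\le1,\ y\in\mathbb R).\tag{11}
$$

*Proof.* Divide both terms on the left by $(1+y^2)\mathsf H_sU(y)$. By Lemma 3, the quotients lie in $C_0([\delta,1]\times\mathbb R)$. By the Hahn–Banach theorem, it suffices to show that a finite signed measure annihilating the second quotient for every $\omega$ also annihilates the first.

Let $\varrho$ be such a measure divided by $(1+y^2)\mathsf H_sU(y)$. With $\mathsf p_s$ the $N(0,s)$ density, put
$$
f(b)=\int\mathsf p_s(b-y)\,\varrho(ds,dy),\qquad f_1(b)=\int\mathsf p_s'(b-y)\,\varrho(ds,dy).
$$
The proof of Lemma 3 gives $\int U(b)|\mathsf p_s'(b-y)|\,db\le C(1+|y|)\mathsf H_sU(y)$. So both integrands are absolutely integrable against $U(b)\,db\,d|\varrho|$. The hypothesis says $\int\omega Uf=0$ for all $\omega$, that is, $f=0$ almost everywhere on $\{U>0\}$. We must show that $\int Uf_1=0$.

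Let $I$ be the interior of the convex hull of the points at which the integral defining $f$ converges absolutely. It contains almost every point of $\{U>0\}$. If $b_-<b_+$ are two such points and $b$ ranges over a compact subset of $(b_-,b_+)$, then
$$
(1+|y|)\,\mathsf p_s(b-y)\le C\big(\mathsf p_s(b_--y)+\mathsf p_s(b_+-y)\big).
$$
Hence $f\in C^1(I)$ and $f'=f_1$. The derivative of $f$ vanishes at every nonisolated zero of $f$, and isolated zeros are countable. So $f_1=0$ almost everywhere on $\{U>0\}$. ∎

**Proposition 10.** *For $j=1,2$, let $\omega_j$ satisfy (11) for $U_j$, with $\delta=\delta(L)$. Let $\nu_j$ be $L$-regular, and define $\widehat W_j$ as above with $\frac12e^{-LN}\le1-\vartheta_j\le1/N$. Let $\mathsf v_j(g)$ be the mean of $\omega_j(g\cdot\xi)\,\xi$ under $\nu_j$ reweighted by $U_j(g\cdot\xi)$. For fixed $r\in[0,1)$,*
$$
\big|\mathcal E_r(\log\widehat W_1,\log\widehat W_2)-\mathbb E\,\mathsf v_1(g)\cdot\mathsf v_2(g')\big|\le C\varepsilon+o(1),
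$$
*uniformly in $\nu_j$ and $\vartheta_j$. The constant $C$ depends only on $L,U_1,U_2$.*

*Proof.* Drop the index $j$. By (2), it suffices to find a smooth function $\Lambda(g)$ with
$$
\|\Lambda-\log\widehat W\|_2=o(1),\qquad\|\nabla\Lambda\|_2\le C,\qquad\|\nabla\Lambda-\mathsf v\|_2\le C\varepsilon+o(1).\tag{12}
$$

*Smoothing by the measure.* This step is in the spirit of Diaconis and Freedman [9]. Let $\Pi$ project onto the top $\lfloor N/2\rfloor$ eigenvectors of $\int\xi\xi^{\mathsf T}d\nu$. The other eigenvalues are at most $2/N$. Put $s=1-|\Pi\xi|^2$ and $y=g\cdot\Pi\xi$. By (8), $\nu(s<\delta)\le e^{-N}$. Let $\langle\cdot\rangle$ denote the average under $\nu$ conditioned on $s\ge\delta$. Then
$$
\langle(\Pi^\perp\xi^1\cdot\Pi^\perp\xi^2)^2\rangle\le C/N,\qquad|\langle f(g\cdot\xi)\,\Pi^\perp\xi\rangle|\le C\|f\|_\infty/\sqrt N
$$
for every bounded Borel $f$.

Given $\Pi g$, the variable $f(g\cdot\xi)$ has mean $\mathsf H_sf(y)$. By Hermite expansion, the conditional covariance of $f(g\cdot\xi^1)$ and $f(g\cdot\xi^2)$ has absolute value at most $\|f\|_\infty^2|\Pi^\perp\xi^1\cdot\Pi^\perp\xi^2|/\delta$. Consequently, in $L^2$,
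$$
W-\overline W\to0,\qquad\int(\omega U)(g\cdot\xi)\,\xi\,d\nu-\langle\mathsf H_s(\omega U)(y)\,\Pi\xi\rangle\to0,\tag{13}
$$
where $\overline W=\langle\mathsf H_sU(y)\rangle$.

*The function $\Lambda$.* Take $\Lambda=\log\overline W$. Jensen's inequality and Lemma 3 give $0\le-\Lambda\le C(1+\langle y^2\rangle)$. So $\overline W$ has a bounded negative moment, and (UI) gives the first part of (12).

Let $\langle\cdot\rangle_*$ be the reweighting of $\langle\cdot\rangle$ by $\mathsf H_sU(y)$. Then $\nabla\Lambda=\langle\Psi_s'(y)\,\Pi\xi\rangle_*$, and
$$
\langle y^2\rangle_*/4\le\log\langle e^{y^2/4}\rangle-\Lambda .
$$
The right side is bounded in $L^2$, because $\mathbb E\langle e^{y^2/4}\rangle\le\sqrt2$. This proves the second part of (12).

Finally, let $\overline{\mathsf v}=\langle\mathsf H_s(\omega U)(y)\,\Pi\xi\rangle/\overline W$. By (11), $|\nabla\Lambda-\overline{\mathsf v}|\le\varepsilon\langle1+y^2\rangle_*$. By (13) and tightness of $1/\overline W$, we have $\mathsf v-\overline{\mathsf v}\to0$ in probability. Both vectors are bounded by $\|\omega\|_\infty$, so they also converge in $L^2$. ∎

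## 5 The two-replica upper bound

We bound the weight of pairs of configurations with a prescribed overlap. Fix $r\in[0,1)$, and divide the pattern indices into finitely many types $\tau$, with $\alpha_\tau N+O(1)$ indices of type $\tau$. Each type has a bounded Borel function $\mathsf U_\tau:\mathbb R^2\to[0,\infty)$ that is not zero almost everywhere. Put
$$
\mathcal Z_N(I)=\iint1_{\{R\in I\}}\prod_a\mathsf U_{\tau(a)}(g^a\cdot\xi,\ g'^a\cdot\xi')\,d\sigma_N(x)\,d\sigma_N(x').
$$

A *trial* $\pi$ at $u\in(-1,1)$ consists of exponents $0=\zeta_0<\dots<\zeta_k=1$ and symmetric matrices
$$
0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_{k-1}\prec Q_k=Q:=\begin{pmatrix}1&u\\u&1\end{pmatrix}.
$$
We identify $\pi$ with the path equal to $Q_i$ on $[\zeta_i,\zeta_{i+1})$. In later constructions, consecutive increments with the same exponent are merged.

Let $J=\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$, and let $\circ$ be the entrywise product. Start from $\log\mathsf U_\tau$. For $i=k,\dots,0$, apply the planar version of $\mathcal T$ with exponent $\zeta_i$ and covariance $J\circ(Q_i-Q_{i-1})$. Call the value at the origin $\mathcal V_\tau(\pi)$, and set $\mathcal V=\sum_\tau\alpha_\tau\mathcal V_\tau$.

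With $\mathbf D_i=\sum_{j>i}\zeta_j(Q_j-Q_{j-1})$, the matrix Crisanti–Sommers entropy (compare [14]) is
$$
\mathcal S(\pi)=\frac12\Big[\operatorname{tr}(Q_0\mathbf D_0^{-1})+\sum_{i=1}^{k-1}\frac1{\zeta_i}\log\frac{\det\mathbf D_{i-1}}{\det\mathbf D_i}+\log\det\mathbf D_{k-1}\Big].
$$

**Proposition 11.** *For every trial $\pi$ at $u$ and every $\varepsilon>0$ there is $\eta>0$ such that, outside an event of exponentially small probability,*
$$
N^{-1}\log\mathcal Z_N([u-\eta,u+\eta])\le\mathcal V(\pi)+\mathcal S(\pi)+\varepsilon .
$$

### 5.1 Reduction to smooth data and a fixed overlap

By monotone convergence, we may replace $\mathsf U_\tau$ by $\mathsf U_\tau\vee\eta'$ with $\eta'>0$ small. The bounded-difference inequality then reduces the claim to a bound on $\mathbb E\log\mathcal Z_N$.

For every $(x,x')$, the two fields of a pattern have correlation at most $r$ in absolute value. Their joint density is thus at most $Ce^{-|z|^2/4}$. Among functions bounded below by $\eta'$, both $N^{-1}\mathbb E\log\mathcal Z_N$ and $\mathcal V(\pi)$ are therefore Lipschitz in $\mathsf U_\tau\in L^1(e^{-|z|^2/4}dz)$. For the first, replace one pattern at a time; for the second, use (F2). So we may assume $f_\tau=\log\mathsf U_\tau\in C_c^\infty$.

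Under $\sigma_N^{\otimes2}$, write $x'=Rx+\sqrt{1-R^2}\,x''$ with $x''\perp x$. The overlap $R$ is independent of $(x,x'')$ and has density $e^{o(N)}(1-R^2)^{(N-3)/2}$. Changing $R$ to $u$ changes the energy by at most $C\eta\sqrt N$ times the operator norm of the matrix $(g'^a)$. This has expectation $O(\eta N)$.

Let $\sigma_Q$ be the rotation-invariant law on $N\times2$ matrices $X=(x,x')$ with $X^{\mathsf T}X=NQ$. Write $b_a(X)\in\mathbb R^2$ for the two fields. It remains to prove
$$
\limsup_N\frac1N\,\mathbb E\log\int e^{\sum_af_{\tau(a)}(b_a(X))}d\sigma_Q\le\mathcal V(\pi)+\mathcal S_Q(\pi),\qquad\mathcal S_Q=\mathcal S-\tfrac12\log\det Q.\tag{14}
$$
For replicas put $\mathbf R_{\ell\ell'}=(X^\ell)^{\mathsf T}X^{\ell'}/N$. The field of a pattern has covariance $J\circ\mathbf R_{\ell\ell'}$.

### 5.2 The linear field and the order property

Use the cascade with the exponents of $\pi$. For $0\preceq h_0\preceq\dots\preceq h_{k-1}$, let $z(\gamma)$ be an $N\times2$ Gaussian matrix with independent rows of covariance $2h_{\gamma\wedge\gamma'}$. Define
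$$
l_N(h)=\frac1N\,\mathbb E\log\sum_\gamma v_\gamma\int\exp\big(\operatorname{tr}z(\gamma)^{\mathsf T}X-N\operatorname{tr}h_{k-1}Q\big)\,d\sigma_Q .
$$

**Lemma 12.** *Uniformly for bounded $h$, we have $l_N(h)\le\mathcal S_Q(\pi)-\sum_iw_i\operatorname{tr}(h_iQ_i)+o(1)$.*

*Proof.* Gaussian interpolation shows that the $l_N$ have a common Lipschitz constant, so we may fix $h$.

The integral $\int e^{\operatorname{tr}z^{\mathsf T}X}d\sigma_{Q'}$ is nondecreasing in the positive definite matrix $Q'$. Indeed, $A\mapsto\int e^{\operatorname{tr}z^{\mathsf T}XA}d\sigma_I$ is convex and invariant under left multiplication by orthogonal matrices. If $Q\preceq Q'$, then $Q^{1/2}Q'^{-1/2}$ is a contraction, and hence a convex combination of orthogonal matrices.

Choose
$$
\Lambda_0=\mathbf D_0^{-1},\qquad\Lambda_i=\Lambda_{i-1}+2\zeta_i(h_i-h_{i-1}),\qquad\Lambda=\Lambda_{k-1}.
$$
The measure $(2\pi)^{-N}e^{-\operatorname{tr}(X\Lambda X^{\mathsf T})/2}dX$ gives the set $\{Q\preceq X^{\mathsf T}X/N\preceq(1+\eta)Q\}$ mass
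$$
\exp\Big(\frac N2\big[2+\log\det Q-\operatorname{tr}\Lambda Q+O(\eta)+o(1)\big]\Big).
$$
To see this, compare with the Gaussian law whose rows have covariance $Q$. Under that law the set has probability bounded below, by the central limit theorem.

By monotonicity, the integral against $\sigma_Q$ is at most the integral against this measure divided by the displayed mass. The recursion (F2) for the resulting quadratic form is explicit. Letting $\eta\to0$, it gives
$$
\begin{aligned}2\limsup l_N(h)\le{}&\operatorname{tr}\Lambda Q-2-\log\det(\Lambda Q)+\sum_{i=1}^{k-1}\frac1{\zeta_i}\log\frac{\det\Lambda_i}{\det\Lambda_{i-1}}\\&+2\operatorname{tr}h_0\mathbf D_0-2\operatorname{tr}h_{k-1}Q .\end{aligned}
$$
Summation by parts gives $Q-\sum_{j\ge i}w_jQ_j=\mathbf D_i+\zeta_iQ_i$. For $i\ge1$ this also equals $\mathbf D_{i-1}+\zeta_iQ_{i-1}$. Expanding in the increments of $h$ therefore yields
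$$
\begin{aligned}2\operatorname{tr}h_{k-1}Q-2\sum_iw_i\operatorname{tr}h_iQ_i={}&2\operatorname{tr}h_0\mathbf D_0+\operatorname{tr}\Lambda Q_{k-1}-\operatorname{tr}\Lambda_0Q_0\\&+\sum_{i=1}^{k-1}\zeta_i^{-1}\operatorname{tr}(\Lambda_i\mathbf D_i-\Lambda_{i-1}\mathbf D_{i-1}).\end{aligned}
$$
Put $e_i=\operatorname{tr}\Lambda_i\mathbf D_i-2-\log\det(\Lambda_i\mathbf D_i)$. Then $e_i\ge0$ and $e_0=0$. The last two displays combine to give
$$
2\Big(\limsup l_N(h)+\sum_iw_i\operatorname{tr}h_iQ_i-\mathcal S_Q(\pi)\Big)\le-\sum_{i=1}^{k-1}\Big(\frac1{\zeta_i}-\frac1{\zeta_{i+1}}\Big)e_i\le0.\qquad∎
$$

**Lemma 13.** *For smooth $f_\tau$, the value $\mathcal V$ extends to an $L^1$-Lipschitz function of nondecreasing paths $p$ with $0\preceq p\preceq Q$. If $\int_s^1(p-\pi)\succeq0$ for all $s$, then $\mathcal V(p)\le\mathcal V(\pi)$.*

*Proof.* Take two step paths on a common partition. By (F2), $\mathcal V_\tau$ is the expected logarithm of a cascade average of $e^{f_\tau(b)}$, with the last increment of $b$ averaged at each leaf. Along the segment between the paths, the covariance of $b$ on a single replica stays equal to $J\circ Q$. Gaussian integration by parts and (F2) show that the derivative is
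$$
-\frac12\sum_iw_i\operatorname{tr}\big[(J\circ(p_i-Q_i))\,c_i\big],\qquad c_i=\mathbb EM_iM_i^{\mathsf T}.
$$
Here $M_i$ is the conditional mean of $\nabla f_\tau(b)$ given the tilted marks through level $i$. This is a bounded martingale, so $c_i$ is bounded, positive semidefinite and nondecreasing.

Boundedness gives the Lipschitz property. Summation by parts and the Schur product theorem give the sign. For general $p$, average it over fine partitions that refine the partition of $\pi$. This preserves the hypothesis. ∎

### 5.3 A contact point

Suppose that (14) fails by more than $2\delta_0>0$ along a subsequence. Put $T=(\gamma\wedge\gamma')/k$. List as $\kappa_1,\kappa_2,\dots$ the nonconstant monomials in $T$ and in $e^{\mathsf T}\mathbf Re$, for $e=(1,0),(0,1),(\frac12,\frac12)$. Each is a covariance kernel, bounded by one, with constant diagonal. Realize independent Gaussian fields $Y_j(X,\gamma)$ with these covariances by attaching Gaussian tensors to the vertices of the cascade.

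To the exponent in $l_N(h)$, add a Poisson$(Nt\alpha_\tau)$ number of patterns of each type. Add also the perturbation
$$
N^{7/16}\sum_{j\le N}2^{-j}y_jY_j,\qquad y_j\in[1,2].
$$
Let $P_N(t,h,y)$ be the logarithm of the resulting integral, divided by $N$. The perturbation changes $\mathbb EP_N$ by $O(N^{-1/8})$. Poissonization at $t=1$ changes it by $O(N^{-1/2})$.

We have $\operatorname{Var}P_N\le C/N$ for bounded parameters. Indeed, put the patterns in the root mark and apply (F2). The root value changes by $O(1)$ when a pattern is added or replaced, and it is $O(\sqrt N)$-Lipschitz in the other root Gaussians.

Maximize
$$
\mathbb EP_N(t,h,y)+\sum_iw_i\operatorname{tr}h_iQ_i-\mathcal S_Q(\pi)-t(\mathcal V(\pi)+\delta_0)-\sum_{j\le N}2^{-j}(y_j-\tfrac32)^2
$$
over $t\in[0,1]$, nondecreasing $h\succeq0$ with $\operatorname{tr}h_{k-1}\le\bar h$, and $y$. The maximum is at least $\delta_0-o(1)$. At $t=0$ the function is at most $o(1)$, by Lemma 12.

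For a small fixed $\eta>0$, the matrices $Q_i+\eta I$, $i<k$, also form a trial. Lemma 12 for that trial bounds the function by $C-\eta w_{k-1}\operatorname{tr}h_{k-1}+o(1)$. So, for large $\bar h$, a maximizer has $t>0$ and $\operatorname{tr}h_{k-1}<\bar h$. Its penalty is $O(N^{-1/8})$, so $y_j\to3/2$ for each $j$.

At the maximizer we may decrease $t$, or add to $h$ any nondecreasing direction $d\succeq0$. Poisson and Gaussian differentiation give
$$
\sum_\tau\alpha_\tau\,\mathbb E\log\langle e^{f_\tau(b)}\rangle\ge\mathcal V(\pi)+\delta_0,\qquad\mathbb E\langle\operatorname{tr}\mathbf R_{12}\,d_{\gamma^1\wedge\gamma^2}\rangle\ge\sum_iw_i\operatorname{tr}Q_id_i,\tag{15}
$$
where $b$ is the field of a fresh pattern.

As a function of $y_j$, the expectation $\mathbb EP_N$ is convex. At distance $s$ from the maximizer, it exceeds its tangent line there by at most $2^{-j}s^2$. The resulting bound on its second derivative gives $\mathbb E\langle|Y_j-\langle Y_j\rangle|\rangle=O(N^{1/16})$. Difference quotients of the convex function $P_N$ with step $N^{-1/4}$, together with the variance bound, give $\mathbb E|\langle Y_j\rangle-\mathbb E\langle Y_j\rangle|=O(N^{5/16})$.

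Both errors are $o(N^{7/16})$. Gaussian integration by parts thus yields the GG identity for each $\kappa_j$ in the limit. Pass to a subsequence along which the array $(\mathbf R,T)$ converges in law, and let $\mathbf S$ be the symmetric part of $\mathbf R$. The $\kappa_j$ and the constants span the polynomials in $(\mathbf S,T)$. So this pair satisfies the GG identities, with conditioning on all entries of $(\mathbf R,T)$ among the first $n$ replicas.

### 5.4 Synchronization and the contradiction

The following is a form of Panchenko's synchronization [21]. We give the proof in the case needed.

**Lemma 14.** *The support of $(\mathbf S_{12},T_{12})$ is totally ordered. Almost surely, $0\preceq\mathbf S_{12}\preceq Q$ and $\mathbf R_{12}=\mathbf S_{12}$.*

*Proof.* For $\mathbf a\succeq0$ and $c\ge0$, (F3) applies to the array $\operatorname{tr}(\mathbf a\mathbf S)+cT$. In particular $\mathbf S_{12}\succeq0$. Also $2(Q-\mathbf S_{12})$ is a Gram matrix, so $\mathbf S_{12}\preceq Q$.

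Suppose that two such arrays $A,A'$ order two support points in strictly opposite ways. By the GG identities, $A_{12}<A_{13}$ and $A'_{12}>A'_{13}$ with positive probability. Ultrametricity then forces $A_{23}=A_{12}$ and $A'_{23}=A'_{13}$. This contradicts ultrametricity of $A+A'$. So the support is totally ordered, and $\mathbf S_{12}$ is a nondecreasing Lipschitz function of its trace.

Now take $A=\operatorname{tr}\mathbf S$, with off-diagonal law $\mu$, and an interval $I=[s,s+\eta)$ with $\mu(I)>0$. Let $E_n$ be the event that all off-diagonal entries among the first $n$ replicas lie in $I$. On $E_n$, ultrametricity and the GG identities show that the conditional probability of $E_{n+1}$ is the positive constant
$$
\frac{n-1+\mu[s,\infty)}n-\mu[s+\eta,\infty).
$$
So $\mathbf R_{12}$ has the same law given $E_n$ as given $E_2$.

On $E_n$, represent the array by unit vectors $\xi^\ell,\xi'^\ell$, with averages $\bar\xi,\bar\xi'$. The vectors $\xi^\ell-\bar\xi$ have mutual inner products $O(\eta+1/n)$. Hence $n^{-1}\sum_\ell((\xi^\ell-\bar\xi)\cdot e)^2=O(\eta+1/n)$ for $|e|\le1$, and likewise for $\xi'$. It follows that $\xi^\ell\cdot\xi'^{\ell'}-\bar\xi\cdot\bar\xi'$ has mean square $O(\eta+1/n)$ over pairs $(\ell,\ell')$.

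By exchangeability, and letting $n\to\infty$, we get $\mathbb E[\,|\mathbf R_{12}-\mathbf S_{12}|^2\mid E_2]\le C\eta$ with an absolute constant. Sum over a partition into such intervals and let $\eta\to0$. ∎

Let $p$ be the nondecreasing path whose value at a uniform point has the law of $\mathbf R_{12}$. By Lemma 14 and (F2), $\mathbb E[\mathbf R_{12}\mid T_{12}=i/k]$ is the average of $p$ over $[\zeta_i,\zeta_{i+1})$.

In (15), take $d_i=\mathbf a1_{\{i\ge j\}}$ with $\mathbf a\succeq0$. This gives $\int_s^1(p-\pi)\succeq0$ at each $s=\zeta_j$. Between these points the integral is concave in $s$, so the inequality holds everywhere. Lemma 13 gives $\mathcal V(p)\le\mathcal V(\pi)$.

On the other hand, round $\operatorname{tr}\mathbf R$ to finitely many points of its support and refine the rounding. By (F3), (F4) and the continuity in Lemma 13, the left side of the first inequality in (15) converges to $\mathcal V(p)$. So $\mathcal V(p)\ge\mathcal V(\pi)+\delta_0$, a contradiction. This proves (14) and Proposition 11. ∎

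## 6 Disorder chaos

We now choose trials. Take two admissible models, with minimizers in a common $\mathcal U_B$, and put $\rho=\sqrt{q_1q_2}$. Shared indices have density $\alpha_1\wedge\alpha_2$ and weight $U_1(b)U_2(b')$. The remaining indices carry only the activation of the denser model. Then $\mathcal Z_N([-1,1])$ is the product of the two partition functions. Let $\mathcal P(u)$ be the infimum of $\mathcal V+\mathcal S$ over trials at $u$.

### 6.1 Strictly better trials

All our trials end in the same way. Suppose a path has reached $Q_*=\left(\begin{smallmatrix}s_1&u\\u&s_2\end{smallmatrix}\right)$ with $s_j<1$. Let $n_j\in\mathcal U^\circ$ be step functions that, on $[s_j,1]$, are at least as large as all exponents used so far. For each value $\zeta$ in increasing order, append with exponent $\zeta$ the diagonal increment whose $j$-th entry is the length of $\{n_j=\zeta\}\cap[s_j,1]$. We call this the *independent continuation*.

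The recursion separates along it. At $Q_*$, the shared type has value function $\sum_j\Phi_{n_j}(s_j,y_j)$, and the other type has the corresponding single term. The matrix $\mathbf D$ there is $\operatorname{diag}(D_{n_j}(s_j))$. The continuation contributes
$$
\sum_j\Big(S(n_j)-\frac12\int_0^{s_j}D_{n_j}^{-1}\Big)
$$
to $\mathcal S$. By (4) and dominated convergence, the resulting upper bounds on $\mathcal P(u)$ remain valid for general $n_j\in\mathcal U^\circ$.

**Lemma 15.** *We have $\mathcal P(u)<P_1+P_2$ in each of the following cases:*

*(i) $|u|\le\rho$ and $u\ne u_r$;*

*(ii) the two models and their minimizers coincide, and $q<|u|<1$.*

*Proof.* (i) Here $\rho>0$. Take $s_j=q_j$. The trial with root $Q_*$ and independent continuation by $m_1,m_2$ has value exactly $P_1+P_2$.

We insert one level. Fix $0\preceq\Delta\preceq Q_*$. Take the root $Q_*-\Delta$, then the increment $\Delta$ with a small exponent $\zeta$, and continue with $n_j=(m_j\vee\zeta)1_{[q_j,1]}$. Since $m_j>0$ on $(q_j,1]$, we have $\|n_j-m_j\|_1=o(\zeta)$. By (4), using $n_j$ in place of $m_j$ costs $o(\zeta)$.

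Let $f\le0$ have quadratic growth. A step with exponent $\zeta$, averaged over the root, turns $f$ into
$$
\mathbb Ef+\tfrac\zeta2\,\mathbb E\operatorname{Var}(f\mid\text{root})+O(\zeta^2).
$$
The remainder is controlled because the tilted density is at most $e^{\zeta\mathbb E[|f|\mid\text{root}]}$. For $f=\psi_1+\psi_2$ and a root matrix $\mathbf A$, the variance of $\mathbb E[f\mid\text{root}]$ is $\mathcal C_{11}(\mathbf A_{11})+\mathcal C_{22}(\mathbf A_{22})+2\mathcal C_{12}(r\mathbf A_{12})$.

With $\mathbf D=\operatorname{diag}(D_1,D_2)$, the first two levels contribute to $2\mathcal S$ the amount
$$
\operatorname{tr}(\mathbf D^{-1}Q_*)-\tfrac\zeta2\operatorname{tr}\big[(\mathbf D^{-1}Q_*)^2-(\mathbf D^{-1}(Q_*-\Delta))^2\big]+o(\zeta).
$$
Adding these expansions gives
$$
\mathcal P(u)\le P_1+P_2+\tfrac\zeta2\big[\mathcal G(Q_*)-\mathcal G(Q_*-\Delta)\big]+o(\zeta),
$$
where $\mathcal G(\mathbf A)=\Gamma^1_{11}(\mathbf A_{11})+\Gamma^1_{22}(\mathbf A_{22})+2\Gamma^r_{12}(\mathbf A_{12})$.

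Take $\Delta=\eta E$ with $E\succeq0$. By (6), the bracket equals $2\eta E_{12}(\Gamma^r_{12})'(u)+o(\eta)$. If $|u|<\rho$, then $Q_*\succ0$ and every $E\succeq0$ is allowed for small $\eta$. We choose $E_{12}$ with sign opposite to $(\Gamma^r_{12})'(u)\neq0$. If $|u|=\rho$, we take $E=Q_*$ and use Lemma 6. In both cases the bracket is negative for small $\eta$. Now take $\zeta$ small.

(ii) If $U$ is almost everywhere constant, the trial with $k=1$ and $Q_0=0$ has value $2P+\frac12\log(1-u^2)$. So assume it is not.

Put $s=|u|$ and $e=(1,\operatorname{sign}u)$. Follow the path $t\,ee^{\mathsf T}$, $0\le t\le s$, with exponent $m(t)/2$, and then continue independently with $m$. Do this first for step approximations of $m$.

At time $t\le s$, the matrix $\mathbf D$ has eigenvalue $D_m(t)$ along $e$ and $D_m(s)$ in the orthogonal direction. Hence $\mathcal S=2S(m)$. The field increments have correlation $\pm r$. For standard Gaussians with this correlation, hypercontractivity [18] gives $\mathbb Ef_1(G_1)f_2(G_2)\le\|f_1\|_{1+r}\|f_2\|_{1+r}$. So a joint step with exponent $\zeta/2$, applied to a sum of functions of the two coordinates, is at most the sum of two separate steps with exponent $\zeta(1+r)/2$. Passing to the limit,
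$$
\mathcal P(u)\le2\alpha V_U(\tilde m)+2S(m),\qquad\tilde m=\tfrac{1+r}2\,m1_{[0,s)}+m1_{[s,1]}.
$$

By (3), $V_U(\tilde m)\le V_U(m)$. Suppose equality holds. The diffusion in (3) has full support, so $\partial_x\Phi_m$ vanishes on $(q,s)\times\mathbb R$. By the martingale property, the function $\hat\Gamma$ from Proposition 5 is strictly decreasing on $[0,s]$. Thus $q=0$, and the support misses $(0,s]$.

Let $q'$ be the next point of the support, or $1$ if there is none. On $[0,q')$, the function $m$ is a positive constant. The heat semigroup is injective on bounded functions. So $U$ is constant if $q'=1$, and $\Phi_m(q',\cdot)$ is constant if $q'<1$. The first case is excluded. In the second, $\hat\Gamma$ is strictly decreasing on $[0,q']$, although it is maximal at $q'$. This contradiction proves strict inequality. ∎

### 6.2 Proof of Theorem 2

Call a set of overlaps *negligible* if its expected Gibbs probability is exponentially small. By Propositions 8 and 11, every $u$ with $\mathcal P(u)<P_1+P_2$ has a negligible neighborhood. Neighborhoods of $\pm1$ are negligible by (8) in rank one, since $U_j\le1$. For equal models with the same minimizer, Lemma 15 and compactness prove the theorem.

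In general, Lemma 15(i) leaves only the overlaps outside a neighborhood of $[-\rho,\rho]$. The two arrays of patterns are conditionally independent and identically distributed given a third Gaussian array, which has correlation $\sqrt r$ with each. Let $\mathsf T_j$ be the conditional mean, given that array, of the tensor $\langle\xi^{\otimes2n}\rangle$ in model $j$. For the pair of models $(i,j)$,
$$
\mathbb E\langle R^{2n}\rangle=\mathbb E\,\mathsf T_i\cdot\mathsf T_j .
$$
Fix $\eta>0$. The case of equal models gives $\mathbb E|\mathsf T_j|^2\le(q_j+\eta)^{2n}+e^{-cN}$. For $n=\lfloor c'N\rfloor$ with $c'$ small, this is at most $2(q_j+\eta)^{2n}$. By Cauchy–Schwarz,
$$
\mathbb E\langle R^{2n}\rangle\le2(q_1+\eta)^n(q_2+\eta)^n .
$$
Markov's inequality shows that $\{|R|\ge\rho'\}$ is negligible for every $\rho'>\rho$. ∎

### 6.3 The overlap of the pattern observables

**Proposition 16.** *Let $\omega_j$ satisfy (11) for $U_j$, with $\delta\le1-B$, and put*
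$$
\Omega=\frac1N\sum_{a\le(\alpha_1\wedge\alpha_2)N}\omega_1(g^a\cdot\xi)\,\omega_2(g'^a\cdot\xi').
$$
*There is a constant $C$, independent of $\varepsilon$ and the $\omega_j$, such that $\mathbb P(|\langle\Omega R\rangle-u_r\Omega_r|>C\varepsilon)$ is exponentially small.*

*Proof.* The observable $\Omega$ is bounded. If $\rho=0$, the claim follows from Theorem 2, so assume $\rho>0$.

Multiply the weight of the shared type by $e^{\lambda\omega_1(b)\omega_2(b')}$. Use the root $Q_*$ with $s_j=q_j$ and $u=u_r$, followed by the independent continuation with step functions $n_j\in\mathcal U_B$. The identities (5) also hold for derivatives in $\lambda$. So the value of the shared type has second derivative at most $\|\omega_1\|_\infty^2\|\omega_2\|_\infty^2$.

Its first derivative at $\lambda=0$ is $\mathbb E\,\bar\omega_1(Y_1)\bar\omega_2(Y_2)$, where $(Y_1,Y_2)\sim N(0,J\circ Q_*)$ and
$$
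\bar\omega_j(y)=\mathbb E\Big[\frac{\mathsf H_{1-B}(\omega_jU_j)}{\mathsf H_{1-B}U_j}(X_B)\ \Big|\ X_{q_j}=y\Big].
$$
Here $X$ is the diffusion for $n_j$. By (11) and Lemma 4,
$$
|\bar\omega_j(y)-\partial_x\Phi_{n_j}(q_j,y)|\le C\varepsilon(1+y^2).
$$
Let $n_j\to m_j$, and use $\mathbb E\psi_1'(Y_1)\psi_2'(Y_2)=\mathcal C_{12}'(ru_r)$. The infimum over trials at $u_r$ for the modified weight is then at most
$$
P_1+P_2+\lambda\Omega_r+C_0\varepsilon|\lambda|+C_\omega\lambda^2,
$$
where $C_0$ does not depend on $\varepsilon$ or the $\omega_j$.

Take $\lambda$ of either sign with $0<|\lambda|<\varepsilon/(2C_\omega)$. Apply Propositions 8 and 11 and the exponential Markov inequality. For some $\eta>0$, the set
$$
\{|R-u_r|\le\eta,\ |\Omega-\Omega_r|>(C_0+1)\varepsilon\}
$$
has exponentially small expected Gibbs probability. Theorem 2 and boundedness of $\Omega$ complete the proof. ∎

## 7 The Laplace transform

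We compute the derivative of the logarithmic Laplace transform by interpolating in the correlation of the patterns.

Let $e=e_N$ be unit vectors in $\mathbb R^d$, put $H=e\cdot F$, and let $0<t=t_N\to0$. Write $\mathbb E_t$ for expectation reweighted by $e^{tH}/\mathbb Ee^{tH}$. We prove
$$
\frac{\mathbb E_tH-\mathbb EH}{Nt}=e^{\mathsf T}Ke+o(1).\tag{16}
$$
The sequences are arbitrary, so the error is uniform over $0<t\le|\lambda_N|$ and over $e$. Integration in $t$ then gives (1).

**The effect of the tilt.** By (10) and Hölder's inequality, an event of probability $e^{-cN}$ has tilted probability at most $e^{CNt^2-cN/2}$, which tends to zero.

For each pattern $a$, write $H=H_a+\ell_a$, where $H_a$ omits that pattern. Thus
$$
\ell_a=\sum_{j:\,a\le\alpha_jN}e_j\log\widehat W_{j,a}.
$$
By (9), $\ell_a$ has a bounded exponential moment in $g^a$, uniformly in the other patterns. Put
$$
A=\frac{e^{tH}}{t\,\mathbb Ee^{tH}}=\varpi_a\Big(\frac1t+A_a\Big),\qquad\varpi_a=\frac{e^{tH_a}}{\mathbb Ee^{tH}},\qquad A_a=\frac{e^{t\ell_a}-1}t .
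$$
The factor $\varpi_a$ does not depend on $g^a$. The exponential moment gives, for every bounded random variable $f$,
$$
\|A_a-\ell_a\|_{L^2(g^a)}\le Ct,\qquad|\mathbb E\varpi_af-\mathbb E_tf|\le Ct\|f\|_\infty .\tag{17}
$$
Let $I(r)=\mathbb E[AH']$, where $H'$ is $H$ evaluated at the patterns $(g'^a)$ of correlation $r$. The left side of (16) equals $(I(1)-I(r)|_{r=0})/N$.

**Correlations near one.** Pass from $H$ to $H'$ by replacing one pattern at a time. Given all other patterns of both arrays, the change at step $a$ has mean zero. By (9) and (UI), its conditional $L^2$ norm tends to zero as $r\to1$, uniformly. This is because $\mathbb E|U_j(G)-U_j(G')|\to0$ when the correlation of $G$ and $G'$ tends to one.

The term $\varpi_a/t$ in $A$ does not contribute at step $a$, and $A_a$ is bounded in $L^2(g^a)$. Therefore
$$
\lim_{r\to1}\limsup_N\frac{|I(1)-I(r)|}N=0.\tag{18}
$$

**A fixed correlation.** For $r<1$, differentiate in the correlation of each pattern separately:
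$$
I'(r)=\sum_a\mathbb E\big[\varpi_a\,\mathcal E_r(A_a,\ell_a')\big].
$$
Here $\mathcal E_r$ acts on pattern $a$, and $\ell'_a$ is the increment of $H'$. By (2), $|I'(r)|\le CN/(1-r)$. By (17),
$$
\frac{I'(r)}N=\sum_{i,j}\frac{e_ie_j}N\sum_{a\le(\alpha_i\wedge\alpha_j)N}\mathbb E\big[\varpi_a\,\mathcal E_r(\log\widehat W_{i,a},\log\widehat W'_{j,a})\big]+o(1).
$$

Choose $L'$ with $\max_j(-P_j)<L'<L$. Removing a pattern cannot decrease a partition function. By Proposition 8, all partition functions without pattern $a$ are therefore at least $e^{-L'N}$, outside an event of exponentially small probability. By (2), (9) and (17), that event contributes $o(1)$. On its complement, the hypotheses of Proposition 10 hold.

Fix $\varepsilon\in(0,1)$. Choose $\omega_j$ by Lemma 9, with the smaller of $\delta(L)$ and $1-B$. For pattern $a$, the scalar product in Proposition 10 is
$$
\langle\omega_i(g^a\cdot\xi)\,\omega_j(g'^a\cdot\xi')\,R\rangle,
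$$
taken under the two full Gibbs measures. It is bounded, so (17) lets us replace the weight $\varpi_a$ by the tilt. Summing over $a$,
$$
\frac{I'(r)}N=\sum_{i,j}e_ie_j\,\mathbb E_t\langle\Omega R\rangle_{ij}+O(\varepsilon)+o(1),
$$
where the subscript names the pair of models.

The exceptional event in Proposition 16 remains unlikely under the tilt. Since $\varepsilon$ is arbitrary,
$$
\frac{I'(r)}N=\sum_{i,j}e_ie_j\,u_r^{ij}\,\Omega_r^{ij}+o(1).
$$
Integrate over $[0,r_0]$ by dominated convergence. Then let $r_0\to1$, using (18) and (7). This proves (16), and hence (1).

**Conclusion.** By Proposition 8, $0\le F_j-\log Z_N(\alpha_j,U_j)\le1$ outside an event of exponentially small probability.

With $\lambda_N=\lambda/\sqrt N$, formula (1) gives convergence of moment generating functions, and hence the central limit theorem in (a). For each fixed $N$, the second derivative of the left side of (1) at zero is $\operatorname{Cov}(F)$. Taking $\lambda_N\to0$ fast enough therefore gives convergence of the covariance. Part (b) was proved in Section 3.2.

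With $\lambda_N=\lambda\varepsilon_N$, formula (1) and the Gärtner–Ellis theorem give (c) for $F$, at speed $N\varepsilon_N^2$. Since $N\varepsilon_N^2=o(N)$, the exceptional event is negligible at this speed, and (c) holds for $\log Z_N$ as well. This completes the proof of Theorem 1. ∎
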